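# Robustness of Conjugate Gaussian Process Regression: A One-Dimensional Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust and conjugate Gaussian process (RCGP) regression has a closed form posterior, together with a guarantee that one outlier moves this posterior by a bounded amount in Kullback–Leibler divergence. The published proof of the guarantee takes several pages of matrix estimates. This paper replaces them with a comparison of two univariate Gaussians, which evaluates the divergence exactly. The formula also shows that the guarantee is false as printed for some weighting functions, because a condition on their derivative is missing. We prove the printed conclusions for exactly the weights for which they hold, including all those recommended in the original paper. The same formula gives a necessary and sufficient condition for robustness.

## 1 Introduction

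Gaussian process (GP) regression with Gaussian noise has a posterior mean that is affine in the responses (Rasmussen & Williams, 2006). This makes it easy to compute, but it also lets one corrupted response carry the posterior arbitrarily far. Altamirano, Briol & Knoblauch (2024), henceforth ABK, address the problem with a loss that gives extreme responses little weight. They show that the resulting RCGP posterior is still Gaussian (their Proposition 3.1). Their main guarantee is that, for suitable weights, the influence of one observation is bounded (their Proposition 3.2).

The guarantee concerns two distributions on $\mathbb R^n$. However, an observation enters the loss through a single value of the latent function, so only that value needs to be studied.

**Existing Work.** ABK expand the Kullback–Leibler (KL) divergence between $n$-dimensional Gaussians into a trace, a quadratic form and a log-determinant, and bound each separately. This involves block matrix inversion, Weyl's inequality, trace and determinant inequalities, and thirteen auxiliary constants.

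Later work falls into two groups. The first obtains KL guarantees in other settings: Kalman filters (Duran-Martin et al., 2024), spatio-temporal and multi-output GPs with inverse multi-quadratic weights (Laplante et al., 2025; Rooijakkers et al., 2025), and simulation-based inference (Bharti et al., 2026). The second controls other quantities. Ezzerg et al. (2025) bound the displacement of the posterior mean, while Reimann & Reich (2026) give a short bound on an infinitesimal influence function under faster decay of the weight. Both Bharti et al. and Reimann & Reich include a bounded derivative among their sufficient conditions.

The tools used here are classical. The KL divergence is preserved by sufficient statistics (Kullback & Leibler, 1951), and one-dimensional summaries of the influence of an observation appear in Weiss & Cook (1992). Writing a GP marginal as a leave-one-out marginal times one Gaussian factor is the cavity construction of expectation propagation (Rasmussen & Williams, 2006, Section 3.6). Lawrence et al. (2002) likewise score an observation through a single marginal. We know of no earlier use of this reduction to prove the RCGP guarantee.

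**Contributions.** We rederive conjugacy in a few lines [Proposition 3.1], and then prove robustness by a scalar calculation with no matrix estimates [Proposition 3.2]. The calculation gives an identity, and it allows singular kernel matrices.

The statement requires one correction. ABK's Proposition 3.2 cannot be proved verbatim, since it has a counterexample (Section 4). We add one condition on the derivative of the weight and prove that it is *equivalent* to their inequality, so no true case of their result is lost. We also characterise all robust weights [Proposition 3.3].

Section 2 sets out the model and the published claim, Section 3 states the results, and Section 4 applies them to specific weights. Appendix A contains the proofs, which use no result of ABK.

## 2 Background

**Robust and Conjugate Gaussian Processes.** Consider data $D=\{(x_i,y_i)\}_{i=1}^n\subset\mathcal X\times\mathcal Y$ with $\mathcal Y\subseteq\mathbb R$, a noise variance $\sigma^2>0$, and a prior $f\sim\mathcal{GP}(m,k)$. The vector $\mathbf f=(f(x_1),\dots,f(x_n))^\top$ has prior law $\Pi=\mathcal N(\mathbf m,K)$.

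Let $w(x,y)\neq0$ be a weight that is differentiable in $y$. The RCGP posterior is the generalised posterior (Bissiri et al., 2016) for a weighted score matching loss (Barp et al., 2019):

$$
p^w(d\mathbf f\mid D)\propto\prod_{i=1}^n e^{-\ell(f(x_i);x_i,y_i)}\,\Pi(d\mathbf f),\qquad
\ell(t;x,y)=\frac{w^2(t-y)^2}{\sigma^4}+\frac{2}{\sigma^2}\,\partial_y\big[w^2(t-y)\big], \tag{1}
$$

where $w=w(x,y)$. The constant weight $w=\sigma/\sqrt2$ gives the standard GP.

**Posterior Influence.** Fix an index $j$, and let $D^y$ be $D$ with $y_j$ replaced by $y$. The posterior influence function is

$$
\operatorname{PIF}(y)=\operatorname{KL}\big(p^w(\cdot\mid D)\,\big\|\,p^w(\cdot\mid D^y)\big),
$$

and the posterior is *robust* if $\sup_{y\in\mathcal Y}\operatorname{PIF}(y)<\infty$. As in ABK's analysis, $m,k,\sigma$ and the function $w$ stay fixed as $y$ varies. A *constant* is any quantity independent of $y$.

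We assume $k(x_j,x_j)>0$. Otherwise $f(x_j)$ is deterministic and the PIF vanishes for every weight. ABK's proof uses the stronger assumption that $K$ is invertible.

Write $v(y)=w(x_j,y)^2$. ABK's Proposition 3.2 asserts that the standard GP has $\operatorname{PIF}(y)=C_1(y-y_j)^2$ and is not robust, whereas a bounded weight gives

$$
\operatorname{PIF}(y)\le C_2\big(y\,v(y)\big)^2+C_3. \tag{2}
$$

It concludes that the RCGP is robust if $y\,v(y)$ is also bounded. We read these boundedness conditions in absolute value, in line with ABK's discussion of large $|y|$.

**Gaussian Identities.** Two textbook facts are needed. If $(U,Z)$ is jointly Gaussian and $\Sigma_{ZZ}$ is invertible, then

$$
U\mid Z=z\ \sim\ \mathcal N\big(\mathbb EU+\Sigma_{UZ}\Sigma_{ZZ}^{-1}(z-\mathbb EZ),\ \Sigma_{UU}-\Sigma_{UZ}\Sigma_{ZZ}^{-1}\Sigma_{ZU}\big). \tag{3}
$$

For univariate Gaussians, with $h(r)=r-1-\log r\ge0$,

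$$
\operatorname{KL}\big(\mathcal N(\mu_0,\lambda_0^{-1})\,\|\,\mathcal N(\mu_1,\lambda_1^{-1})\big)=\tfrac12h(\lambda_1/\lambda_0)+\tfrac12\lambda_1(\mu_1-\mu_0)^2. \tag{4}
$$

## 3 Methodology

We first reduce the loss to two coefficients, and then read off conjugacy and robustness from them.

**The Loss Function.** Collecting powers of $t$ in (1) gives, up to a term free of $t$,

$$
\ell(t;x,y)=\tfrac12at^2-bt,\qquad a=\frac{2w^2}{\sigma^4},\qquad b=\frac{2\,(y\,w^2-\sigma^2\partial_yw^2)}{\sigma^4}. \tag{5}
$$

Each observation thus contributes one Gaussian factor in one coordinate.

**Conjugacy.** Put $w_i=w(x_i,y_i)$ and $\mathbf y=(y_1,\dots,y_n)^\top$. In ABK's notation, let $J_{\mathbf w}=\operatorname{diag}(\sigma^2/(2w_i^2))$ and $[\mathbf m_{\mathbf w}]_i=m(x_i)+\sigma^2(\partial_y\log w^2)(x_i,y_i)$.

**Proposition 3.1.** *Let $G=K+\sigma^2J_{\mathbf w}$. The RCGP posterior is*

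$$
\mathcal N\big(\mathbf m+KG^{-1}(\mathbf y-\mathbf m_{\mathbf w}),\ KG^{-1}\sigma^2J_{\mathbf w}\big).
$$

*With $[\mathbf k_\star]_i=k(x_\star,x_i)$, the posterior predictive law of $f(x_\star)$ is*

$$
\mathcal N\big(m(x_\star)+\mathbf k_\star^\top G^{-1}(\mathbf y-\mathbf m_{\mathbf w}),\ k(x_\star,x_\star)-\mathbf k_\star^\top G^{-1}\mathbf k_\star\big).
$$

This is ABK's conjugacy result, proved in Appendix A.1. The robustness proof needs only its consequence that the predictive is Gaussian.

**Robustness.** Write $a(y)$ and $b(y)$ for the coefficients in (5) at $(x_j,y)$, so that

$$
a(y)=\frac{2v(y)}{\sigma^4},\qquad b(y)=\frac{2\psi(y)}{\sigma^4},\qquad\text{where}\quad \psi(y)=y\,v(y)-\sigma^2v'(y).
$$

Let $1/\tau$ be the predictive variance of $f(x_j)$ when observation $j$ is left out, and put $\lambda(y)=\tau+a(y)$. Let $\mu_j$ be the posterior mean of $f(x_j)$ given $D$.

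**Proposition 3.2.** *For every weight,*

$$
\operatorname{PIF}(y)=\frac12\,h\!\left(\frac{\lambda(y)}{\lambda(y_j)}\right)+\frac{\big[b(y)-b(y_j)-\mu_j\big(a(y)-a(y_j)\big)\big]^2}{2\lambda(y)}. \tag{6}
$$

*In particular:*

*(i) The standard GP has $\operatorname{PIF}(y)=C_1(y-y_j)^2$ with $C_1>0$, which diverges as $|y|\to\infty$.*

*(ii) If $v$ is bounded, there are positive constants $c_1,c_2,c_3$ such that*

$$
c_1\psi(y)^2-c_3\ \le\ \operatorname{PIF}(y)\ \le\ c_2\psi(y)^2+c_3. \tag{7}
$$

*(iii) If $v$ is bounded, then (2) holds for some constants $C_2,C_3$ if and only if*

$$
\sup_{y\in\mathcal Y}\frac{|v'(y)|}{1+|y|\,v(y)}<\infty. \tag{8}
$$

*If $y\,v(y)$ is also bounded, the RCGP is robust if and only if (8) holds.*

See Appendix A.2 for the proof. By (6), the prior and the other $n-1$ observations affect the PIF only through the two numbers $\tau$ and $\mu_j$.

The upper bound in (7) differs from (2) by the term $\sigma^2v'$, which comes from $\mathbf m_{\mathbf w}$. ABK's proof loses this term in its block multiplication, where $\mathbf y-\mathbf m_{\mathbf w^c}$ is replaced by the vector of responses (their Appendix A.4).

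The proof of (6) and (7) never uses the form of $b$. It therefore also covers the variant of RCGP with $\mathbf m$ in place of $\mathbf m_{\mathbf w}$, where $\psi(y)=y\,v(y)$. For that variant, (2) holds for every bounded weight.

**Choice of Weighting Function.** Since (7) involves only the difference of $y\,v$ and $\sigma^2v'$, one might hope to obtain further robust weights by making these terms cancel. On the real line this is impossible.

**Proposition 3.3.** *Let $\mathcal Y=\mathbb R$. The RCGP is robust if and only if*

$$
\sup_y|y|\,v(y)<\infty\qquad\text{and}\qquad\sup_y|v'(y)|<\infty.
$$

Appendix A.3 gives the proof. Thus ABK's decay condition is necessary, and a bounded derivative is exactly what must accompany it.

## 4 Examples

**The Inverse Multi-Quadratic Weight.** ABK's default has $v(y)=\beta^2/(1+r^2/c^2)$, where $r=y-m(x_j)$ and $\beta,c>0$. From $2|r|/c\le1+r^2/c^2$ we obtain

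$$
v\le\beta^2,\qquad |v'|\le\beta^2/c,\qquad |y|\,v\le\beta^2\big(|m(x_j)|+c/2\big).
$$

Hence (2) holds and the posterior is robust.

**Smooth Kernel Weights.** ABK more generally recommend $w(x,y)=\kappa(y-m(x))$ for a smooth, radial, positive-definite kernel $\kappa$. The Cauchy–Schwarz inequality in the feature space of $\kappa$ gives $|\kappa|\le\kappa(0)$ and

$$
\big(\kappa(r+s)-\kappa(r)\big)^2\le2\kappa(0)\big(\kappa(0)-\kappa(s)\big).
$$

Divide by $s^2$ and let $s\to0$. Since $\kappa$ is even, this yields $\kappa'(r)^2\le-\kappa(0)\kappa''(0)$. So $v=\kappa^2$ and $v'=2\kappa\kappa'$ are bounded, and (8) is automatic. For this entire class, Proposition 3.2 gives ABK's statement with no added hypothesis. The same is true for weights that do not depend on $y$.

**A Counterexample.** On $\mathcal Y=\mathbb R$, take the smooth positive weight with

$$
w(x,y)^2=v(y)=\frac{2+\sin(y^4)}{1+y^2}.
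$$

Both published hypotheses hold, since $v\le3$ and $|y|\,v\le3/2$. At the points $u_l=(2\pi l)^{1/4}$, $l\in\mathbb N$, however,

$$
v'(u_l)=\frac{4u_l^3}{1+u_l^2}-\frac{4u_l}{(1+u_l^2)^2}\sim4u_l\qquad(l\to\infty).
$$

By (7), $\operatorname{PIF}(u_l)$ is of order $u_l^2$, just as for the standard GP. Both (2) and robustness fail.

The failure can also be seen directly from the posterior formula. For $n=1$, $m=0$ and $K=\sigma^2=1$, the posterior variance $1/(1+2v)$ stays in $[1/7,1]$. The posterior mean $2(yv-v')/(1+2v)$ is asymptotic to $-8u_l$ along $y=u_l$.

## 5 Conclusion

Changing one response multiplies the RCGP posterior by a function of one coordinate. Its influence is therefore a divergence between two univariate Gaussians. Evaluating this divergence proves the claims about GPs and RCGPs together, and identifies the weights for which the published guarantee holds.

**Limitations and future work.** Like the original guarantee, these results keep the hyperparameters and the weighting function fixed under contamination. They do not cover a prior mean or threshold that is re-estimated from the corrupted data. In that case one outlier can alter every factor in (1), and a separate argument is needed.

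## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Proposition 3.1

Fix the data, let $a_i,b_i$ be the coefficients in (5) at $(x_i,y_i)$, and put $z_i=b_i/a_i$. The $i$-th factor in (1) is proportional to $\exp\{-a_i(f(x_i)-z_i)^2/2\}$. The posterior and predictive are therefore the conditional laws of $\mathbf f$ and $f(x_\star)$ given $Z=\mathbf z$ in the auxiliary model

$$
Z=\mathbf f+\eta,\qquad \eta\sim\mathcal N\big(0,\operatorname{diag}(1/a_i)\big)=\mathcal N(0,\sigma^2J_{\mathbf w}),
$$

with $\eta$ independent of $f$. (These shifted observations also appear in Reimann & Reich, 2026, Proposition 3.1.)

The covariance of $Z$ is $G$, which is positive definite. Apply (3), using $\mathbf z-\mathbf m=\mathbf y-\mathbf m_{\mathbf w}$ and $K-KG^{-1}K=KG^{-1}\sigma^2J_{\mathbf w}$. ∎

### A.2 Proof of Proposition 3.2

**The identity.** Put $T=f(x_j)$ and $P_y=p^w(\cdot\mid D^y)$. Let $Q$ be the law (1) with its $j$-th factor removed.

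Under $Q$, the variable $T$ is Gaussian by Proposition 3.1 applied to the other observations (if $n=1$, then $Q=\Pi$). It is non-degenerate, because $Q$ has a density with respect to $\Pi$ and $k(x_j,x_j)>0$. Its density is thus $q(t)\propto e^{-\tau t^2/2+\nu t}$ for constants $\tau>0$ and $\nu$.

By (5), $dP_y/dQ=r_y(T)$, where $r_y(t)\propto e^{-a(y)t^2/2+b(y)t}$. Under $P_y$, the density of $T$ is therefore $p_y=q\,r_y$. This is Gaussian with precision $\lambda(y)$ and mean $\mu(y)=(\nu+b(y))/\lambda(y)$. Hence

$$
\operatorname{PIF}(y)=\mathbb E_{P_{y_j}}\!\left[\log\frac{r_{y_j}(T)}{r_y(T)}\right]=\operatorname{KL}(p_{y_j}\,\|\,p_y).
$$

Since $\mu_j=\mu(y_j)$, we have $\nu=\lambda(y_j)\mu_j-b(y_j)$, and so

$$
\lambda(y)\big(\mu(y)-\mu_j\big)=b(y)-b(y_j)-\mu_j\big(a(y)-a(y_j)\big).
$$

Substituting this into (4) gives (6).

**PIF for the standard GP.** Here $a(y)=\sigma^{-2}$ and $b(y)=\sigma^{-2}y$. So (6) reduces to (i), with $C_1^{-1}=2\sigma^4(\tau+\sigma^{-2})$.

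**PIF for the RCGP.** Suppose $v$ is bounded. Then $a$ is bounded, so $\lambda(y)$ stays in the compact interval $[\tau,\tau+\sup a]\subset(0,\infty)$. The first term in (6) is therefore non-negative and bounded. The second is $(b(y)-e(y))^2/(2\lambda(y))$ for the bounded function $e(y)=b(y_j)+\mu_j(a(y)-a(y_j))$. Part (ii) now follows from $b=2\psi/\sigma^4$ and

$$
\tfrac12b^2-e^2\le(b-e)^2\le2b^2+2e^2.
$$

By (7), inequality (2) holds for some constants exactly when $|\psi|/(1+|y|v)$ is bounded. As $\psi=yv-\sigma^2v'$, this is equivalent to (8). If $yv$ is bounded, then (2) holds for some constants exactly when the PIF is bounded. This proves (iii). ∎

### A.3 Proof of Proposition 3.3

**Sufficiency.** A continuous $v$ with $|y|v$ bounded is itself bounded, and a bounded $v'$ satisfies (8). Proposition 3.2(iii) applies.

**Necessity.** Suppose the PIF is bounded. Both terms in (6) are non-negative and $h(r)\to\infty$ as $r\to\infty$, so $v$ is bounded. Then (7) gives $|\psi|\le B$ for some constant $B$.

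The remaining step is the standard estimate for solutions of the Gaussian Stein equation (Chen et al., 2011, Chapter 2), which we reproduce. Let $g(y)=e^{-y^2/(2\sigma^2)}$. The function $\sigma^2vg$ tends to zero at infinity and has the bounded derivative $-\psi g$. For $y>0$, it follows that

$$
\sigma^2y\,v(y)g(y)=y\int_y^\infty\psi(u)g(u)\,du\le B\int_y^\infty u\,g(u)\,du=\sigma^2B\,g(y).
$$

Thus $y\,v(y)\le B$ for $y>0$. Applying the same argument to $y\mapsto v(-y)$ gives $|y|\,v(y)\le B$ for all $y$. Finally, $\sigma^2|v'|\le|y|v+|\psi|\le2B$. ∎
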